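# The Bayesian structured elastic net and its Gaussian surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured elastic net of Slawski, zu Castell and Tutz [*Ann. Appl. Stat.* **4** (2010) 1056–1080] is the posterior mode for a Laplace–Gaussian prior. We ask what the Laplace factor does to the rest of the posterior, and show that it acts like a diagonal matrix added to the structure matrix. The diagonal solves a fixed-point equation involving neither the design nor the responses. Let $H$ be the hat matrix of the resulting ridge regression. For every design and every structure matrix, the posterior risk is of order $\operatorname{tr}H$ and the risk of the posterior mean is of order $\operatorname{tr}H^2$. These are lower bounds at every signal, and upper bounds apart from an explicit bias term. All constants are universal, and the Bayesian lasso and fused lasso are covered as well. As an application we find exact rates for sparse smooth signals on grids, where the mode, the mean and the full posterior differ polynomially.

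## 1. Introduction

Consider the linear model $y=X\beta^*+\varepsilon$ with a fixed $n\times p$ design and $\varepsilon\sim N(0,I)$. For features with a known association structure, Slawski, zu Castell and Tutz (2010) proposed the regularizer

$$\Omega(\beta)=\lambda_1\|\beta\|_1+\tfrac12\lambda_2\,\beta^\top\Lambda\beta,\qquad\lambda_1>0,\ \lambda_2\ge0,\tag{1}$$

where $\Lambda$ is positive semidefinite, typically a graph Laplacian. (The factor $\frac12$ is ours.) Their estimator $\hat\beta$ is the mode of the posterior

$$\Pi_y(d\beta)\propto\exp\{-\tfrac12\|y-X\beta\|^2-\Omega(\beta)\}\,d\beta .$$

We write $\bar\beta$ and $\Sigma_y$ for the mean and covariance of $\Pi_y$.

They interpret $\Lambda$ as the precision matrix of a Gauss–Markov random field, and suggest a Bayesian treatment along the lines of Park and Casella (2008) to obtain standard errors. The prior $\pi\propto e^{-\Omega}$, however, is not that field: the Laplace factor changes its variances and correlations. It is natural to ask whether $\pi$ acts like some other Gauss–Markov field, and if so, which one.

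Earlier frequentist results concern the mode [Hebiri and van de Geer (2011)] or product priors. For $\Lambda=0$ and $X=I$, Castillo, Schmidt-Hieber and van der Vaart (2015, Theorem 7) showed that the posterior contracts much more slowly than its mode. Rates for Laplace series priors are given by Agapiou, Dashti and Helin (2021) and Agapiou, Castillo and Egels (2026). For $\Lambda=0$ and a general design, Dalalyan, Grappin and Paris (2018) proved sharp oracle inequalities for tempered posterior means. For the ordinary posterior their remainder term is $2p$ in our normalization, which exceeds the risk of least squares. We are not aware of matching bounds for general designs, even when $\Lambda=0$.

We show that $\pi$ acts like $N(0,\Gamma)$, where

$$\Gamma^{-1}=\lambda_2\Lambda+2\lambda_1\operatorname{diag}\big(\Gamma_{11}^{-1/2},\dots,\Gamma_{pp}^{-1/2}\big).\tag{2}$$

This is a field on the same graph. It determines the covariance of the prior, the spread of the posterior and the variance of the posterior mean, with no assumption on $X$, $\Lambda$, $\lambda_1$ or $\lambda_2$.

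Section 2 constructs $\Gamma$, and Section 3 compares it with the prior and posterior covariances. Section 4 contains the main results. Section 5 applies them to signal and surface fitting, and Section 6 discusses their limits. The proofs are collected in the Supplement.

Throughout, $c$ and $C$ are positive universal constants, $\asymp$ means equality up to such constants, and symmetric matrices are compared in the Loewner order.

## 2. The Gaussian surrogate

### 2.1. Setting

It costs nothing to treat the larger family

$$\Omega(\beta)=\sum_{j=1}^m|u_j^\top\beta|+\tfrac12\beta^\top B\beta,$$

where $B\ge0$ and the nonzero vectors $u_j$ span $\mathbb R^p$. The choice $u_j=\lambda_1e_j$, $B=\lambda_2\Lambda$ gives (1). Adding multiples of $e_{j+1}-e_j$ gives the fused lasso. Put

$$A=X^\top X+B,\qquad\|x\|_A^2=x^\top Ax .$$

### 2.2. A fixed-point equation

For $F\ge0$ and $S>0$, let

$$T_F(S)=\Big(F+2\sum_j\frac{u_ju_j^\top}{(u_j^\top Su_j)^{1/2}}\Big)^{-1}.$$

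**Proposition 1.** *The map $T_F$ has a unique fixed point $\Gamma_F$, and its iterates converge geometrically. For $t\ge1$,*

$$S\le tT_F(S)\ \Rightarrow\ S\le t^2\Gamma_F,\qquad T_F(S)\le tS\ \Rightarrow\ \Gamma_F\le t^2S .$$

We call $N(0,\Gamma)$, with $\Gamma=\Gamma_B$, the *surrogate prior*. For (1), its defining equation is (2). Write

$$a_j=(u_j^\top\Gamma u_j)^{1/2},\qquad H=X(X^\top X+\Gamma^{-1})^{-1}X^\top .$$

When $B=0$, the equation defines the $\ell^1$ weights of Lewis (1978), up to scaling. The contraction argument behind Proposition 1 is that of Cohen and Peng (2015). Related data-dependent equations occur in variational inference [Seeger and Nickisch (2011)]. Equation (2) also resembles the weighted ridge heuristic of Tibshirani (1996), with prior standard deviations in place of $|\hat\beta_j|$.

## 3. Properties

### 3.1. Covariance of the prior

**Proposition 2.** *The covariance $\Sigma$ of $\pi$ satisfies $\Gamma\le\Sigma\le36\,\Gamma$.*

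Thus the prior variance of every contrast is known up to a fixed factor, on any weighted or signed graph. For $B=0$, the proposition compares the inertia and Lewis ellipsoids of a subspace of $L^1$. Comparisons at the level of volume underlie known bounds on the isotropic constant of such spaces [Milman (2006)].

### 3.2. Covariance of the posterior

The data change the marginal variances, and with them the effect of the Laplace factor. Nevertheless, the change in the fitted values is controlled by $H$.

**Proposition 3.** *Let $\Gamma'=\Gamma_A$. Then $\Sigma_y\ge\Gamma'$ for every $y$, and*

$$2^{-k}\operatorname{tr}H^k\le\operatorname{tr}(X\Gamma'X^\top)^k\le\operatorname{tr}H^k,\qquad k=1,2 .$$

## 4. Risk

We begin with lower bounds that hold whatever the signal.

**Theorem 1.** *For every $y$ and every $\beta^*$,*

$$\int\|X(\beta-\bar\beta)\|^2\,d\Pi_y\ge\tfrac12\operatorname{tr}H,\qquad\mathrm E\|X(\bar\beta-\mathrm E\bar\beta)\|^2\ge\tfrac14\operatorname{tr}H^2 .$$

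For the upper bounds, define

$$J(\theta)=\sum_j\min\Big\{|u_j^\top\theta|,\frac{(u_j^\top\theta)^2}{a_j}\Big\},\qquad\kappa(\theta)=\sup_{\|x\|_A\le1}\ \sum_{j:\,u_j^\top\theta\ne0}|u_j^\top x|,$$

$$b(\beta^*)=\inf_\theta\Big\{\|X(\theta-\beta^*)\|^2+\theta^\top B\theta+\min\{J(\theta),\kappa(\theta)^2\}\Big\}.$$

**Theorem 2.** *For every $\beta^*$,*

$$\mathrm E\int\|X(\beta-\beta^*)\|^2\,d\Pi_y\le C\{\operatorname{tr}H+b(\beta^*)\},$$

$$\mathrm E\|X(\bar\beta-\beta^*)\|^2\le C\{\operatorname{tr}H^2+b(\beta^*)\}.$$

The two theorems determine the posterior risk whenever $b(\beta^*)\le\operatorname{tr}H$, and the risk of the mean whenever $b(\beta^*)\le\operatorname{tr}H^2$. In particular, they determine both at $\beta^*=0$.

Since $b(\beta^*)\le\beta^{*\top}\Gamma^{-1}\beta^*$, the usual bias bound for the surrogate ridge regression always holds. The Laplace factor can do much better on large sparse signals. For (1) with $s$ nonzero coefficients and $A$ invertible,

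$$b(\beta^*)\le\lambda_2\beta^{*\top}\Lambda\beta^*+\lambda_1^2s/\lambda_{\min}(A).\tag{3}$$

For the Bayesian lasso, $\Gamma=I/(4\lambda_1^2)$. With $X=I$, Theorem 1 then gives a spread of at least $p/(2+8\lambda_1^2)$, the order found by Castillo, Schmidt-Hieber and van der Vaart (2015). It extends that bound to all designs. Theorem 2 has the remainder $C\operatorname{tr}H^2$ where Dalalyan, Grappin and Paris (2018) have $2p$, and Theorem 1 shows that this order is optimal. Unlike their inequality, ours does not have leading constant one.

The theorems also address the question of standard errors. Let $R(y)^2=\operatorname{tr}(X\Sigma_yX^\top)$. By Markov's inequality,

$$\mathrm P\{\|X(\bar\beta-\beta^*)\|>R(y)\}\le C\,\frac{\operatorname{tr}H^2+b(\beta^*)}{\operatorname{tr}H}.$$

At $\beta^*=0$, the expected posterior variance $\mathrm ER(y)^2$ is of order $\operatorname{tr}H/\operatorname{tr}H^2$ times the sampling variance of $X\bar\beta$. Posterior standard errors can therefore be very conservative.

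## 5. Signal and surface fitting

Let $X=I$, let $\Lambda$ be the Laplacian of the grid $\{1,\dots,N\}^d$ with $d\le3$ and $p=N^d$, and use (1). For $1\le s\le p$ and $0<\delta\le1$, consider

$$\mathcal B=\{\beta:\ \|\beta\|_0\le s,\ \beta^\top\Lambda\beta\le s\delta\}.$$

With $\rho=p/s$ and $L=\log(e/\delta)$, define the following rates.

| $d$ | $r_{\rm mode}$ | $r_{\rm mean}$ | $r_{\rm post}$ |
|---|---|---|---|
| 1 | $\rho^{1/6}\delta^{1/3}$ | $\rho^{1/3}\delta^{1/3}$ | $\rho^{1/2}\delta^{1/3}$ |
| 2 | $\rho^{1/4}\delta^{1/2}$ | $\min\{\rho^{1/3}L^{1/6},\rho^{1/2}\}\,\delta^{1/2}$ | $\rho^{1/2}(\delta L)^{1/2}$ |
| 3 | $\rho^{3/10}\delta^{3/5}$ | $\min\{\rho^{1/3}\delta^{7/12},\rho^{2/5}\delta^{3/5}\}$ | $\rho^{1/2}\delta^{1/2}$ |

**Theorem 3.** *There is a universal constant $C_0$ such that, if $s^{2/d}\delta\ge C_0\max(1,r_{\rm post})$, then*

$$\inf_{\lambda_1,\lambda_2}\sup_{\beta^*\in\mathcal B}\mathrm E\int\|\beta-\beta^*\|^2d\Pi_y\asymp s\,r_{\rm post},\qquad\inf_{\lambda_1,\lambda_2}\sup_{\beta^*\in\mathcal B}\mathrm E\|\bar\beta-\beta^*\|^2\asymp s\,r_{\rm mean}.$$

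*Moreover, for some $\beta^*\in\mathcal B$, with probability at least $0.9$, the bound $\int\|\beta-\beta^*\|^2d\Pi_y\ge c\,s\,r_{\rm post}$ holds simultaneously for all $\lambda_1,\lambda_2$.*

The assumption says that $\mathcal B$ contains a bump taller than both the noise level and the error per active feature. By the last assertion, neither data-driven tuning nor a hyperprior on $(\lambda_1,\lambda_2)$ improves the posterior rate.

For comparison, we record an upper bound for the mode.

**Proposition 4.** *Under the same assumption, some choice of $\lambda_1,\lambda_2$ gives*

$$\sup_{\beta^*\in\mathcal B}\mathrm E\|\hat\beta-\beta^*\|^2\le C\,s\,r_{\rm mode}.$$

Generalized ridge regression, which ignores sparsity, has the rate $s\rho^{2/(d+2)}\delta^{d/(d+2)}$ on the Sobolev ball containing $\mathcal B$ [Sadhanala, Wang and Tibshirani (2016)]. On a path, the exponents of $p/s$ are thus at most $1/6$ for the mode, exactly $1/3$ for the mean, exactly $1/2$ for the posterior, and $2/3$ for generalized ridge regression.

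## 6. Discussion

The Laplace–Gaussian posterior can be assessed before any sampling is done, by solving (2) and computing two traces. On grids, its spread does not reflect the accuracy of the structured elastic net, and averaging over it loses a power of $p/s$.

Our results assume Gaussian noise of known variance, and the constants have not been optimized. We do not claim that $b(\beta^*)$ is sharp at every signal. The lower bound for the mean in Theorem 3 concerns nonrandom tuning. The upper bounds for the mean use a recent inequality of Letwin (2026); the other results do not depend on it.

## Supplement: proofs

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use the following results.

- **(F1)** Marginals of log-concave functions are log-concave [Prékopa (1973)]. A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [Lovász and Vempala (2007), Lemma 5.5].
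- **(F2)** Reweighting a centered Gaussian law by an even log-concave function does not increase its covariance [Brascamp and Lieb (1976)]. The Gaussian expectation of such a function is nonincreasing in the covariance [Anderson (1955)].
- **(F3)** Under a law with a log-supermodular density relative to a product measure, nondecreasing functions are nonnegatively correlated [Karlin and Rinott (1980)].
- **(F4)** If $\nu\propto e^{-V}$ and $V-\frac12\|\cdot\|_A^2$ is convex, then $W(\nu,\nu')^2\le2\,\mathrm{KL}(\nu'\|\nu)$, where $W$ is the quadratic Wasserstein distance for $\|\cdot\|_A$ [Otto and Villani (2000)]. For singular $A$, project onto its range and use (F1).
- **(F5)** If $x$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{var}(x^\top Mx)\le8\operatorname{tr}M^2$ [Letwin (2026), Theorem 1.2].

Let

$$Z(y)=\int\exp\{y^\top X\beta-\tfrac12\|X\beta\|^2\}\,d\pi .$$

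The function $\log Z$ is even and convex, with gradient $X\bar\beta$ and Hessian $X\Sigma_yX^\top$. By (F1), $\Phi(y)=\log Z(y)-\|y\|^2/2$ is concave. Hence $X\Sigma_yX^\top\le I$, and $y\mapsto X\bar\beta$ is odd and 1-Lipschitz.

### S.1. Proof of Proposition 1

The map $T_F$ is monotone, and $T_F(tS)\le\sqrt t\,T_F(S)$ for $t\ge1$. It is therefore a $\frac12$-contraction for the complete metric $\min\{\log t:S\le tS',\ S'\le tS\}$.

Suppose $S\le tT_F(S)$, and let $v\ge1$ be minimal with $S\le v\Gamma_F$. Then $S\le t\sqrt v\,\Gamma_F$, so $v\le t^2$. The other implication follows in the same way. ∎

In particular, $\Gamma_F$ decreases when $F$ increases or the $u_j$ are scaled up.

### S.2. Proof of Proposition 3

Temporarily replace $|t|$ in $\Omega$ by $(t^2+\epsilon^2)^{1/2}$, whose second derivative integrates to 2. Let $V$ be the potential of the posterior. The Cramér–Rao inequality for location, followed by (F1), gives

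$$\Sigma_y^{-1}\le\int\nabla V\nabla V^\top d\Pi_y=\int\nabla^2V\,d\Pi_y\le A+2\sum_j\frac{u_ju_j^\top}{(u_j^\top\Sigma_yu_j)^{1/2}} .$$

Let $\epsilon\to0$. Then $T_A(\Sigma_y)\le\Sigma_y$, so $\Sigma_y\ge\Gamma'$ by Proposition 1.

Put $a_j'=(u_j^\top\Gamma'u_j)^{1/2}$ and $\tau_j=a_j'/a_j\in(0,1]$. Define the unit vectors

$$v_j=\Gamma^{1/2}u_j/a_j,\qquad v_j'=\Gamma'^{1/2}u_j/a_j' .$$

The fixed-point equations give

$$\sum_j2a_jv_jv_j^\top\le I,\qquad\sum_j2a_j'v_j'v_j'^\top\le I .$$

Let $D=I-\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}\ge0$. Since $v_j^\top Dv_j=1-\tau_j^2$, for $k=1,2$ we have

$$\operatorname{tr}D^k\ge\sum_j2a_j\,v_j^\top D^kv_j\ge\sum_j2a_j(1-\tau_j^2)^k .\tag{4}$$

The matrix $D$ has the same eigenvalues as

$$I-\Gamma'^{1/2}\Gamma^{-1}\Gamma'^{1/2}=\Gamma'^{1/2}X^\top X\Gamma'^{1/2}+Y,\qquad Y=\sum_j2a_j'(1-\tau_j)v_j'v_j'^\top .$$

We claim that $\operatorname{tr}Y^k\le\sum_j2a_j\tau_j(1-\tau_j)^k$. For $k=1$ this is an identity. For $k=2$, expand the square and use

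$$2(1-\tau_j)(1-\tau_l)\le(1-\tau_j)^2+(1-\tau_l)^2,\qquad\sum_l2a_l'(v_j'^\top v_l')^2\le1 .$$

Since $\tau\le\{(1+\tau)/2\}^k$ on $[0,1]$, (4) yields $\|Y\|_k\le\frac12\|D\|_k$ in the Schatten norms. By the triangle inequality, $\|D\|_k\le2\|X\Gamma'X^\top\|_k$.

Finally, $\Gamma'\le(X^\top X+\Gamma^{-1})^{-1}$. This gives both $X\Gamma'X^\top\le H$ and

$$D\ge I-(I+\Gamma^{1/2}X^\top X\Gamma^{1/2})^{-1},$$

whose right-hand side has the same nonzero eigenvalues as $H$. Therefore

$$\|H\|_k\le\|D\|_k\le2\|X\Gamma'X^\top\|_k\le2\|H\|_k .\qquad∎$$

For later use, (4) with $k=2$ also gives

$$\sum_{j:\,\tau_j<1/2}a_j\le4\operatorname{tr}H^2 .\tag{5}$$

### S.3. Proof of Proposition 2

The lower bound is Proposition 3 with $X=0$. For the upper bound, write

$$e^{-|t|}=\int_0^\infty e^{-wt^2/2}\,\ell(dw),$$

where $\ell$ is the standard Lévy law. This extends $\pi$ to a joint law of $(\beta,w_1,\dots,w_m)$ with

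$$\beta\mid w\sim N(0,G),\qquad G=\Big(B+\sum_jw_ju_ju_j^\top\Big)^{-1}.$$

Let $t_j=u_j^\top\beta$. Given $\beta$, the $w_j$ are independent. Differentiating the mixture formula shows that $\mathrm E(w_j\mid\beta)=1/|t_j|$.

Fix $v\in\mathbb R^p$, and put $f=Gv$ and $g_j=u_j^\top Gu_j$. Since $\partial G/\partial w_j=-Gu_ju_j^\top G$, the ratio $h_j=u_j^\top f/g_j$ does not depend on $w_j$. Using $\mathrm E(t_j^4\mid w)=3g_j^2$ and then the Cauchy–Schwarz inequality,

$$\mathrm E\,w_j(u_j^\top f)^2=\tfrac13\mathrm E\,h_j^2w_jt_j^4=\tfrac13\mathrm E\,h_j^2|t_j|^3\ge\frac{(\mathrm E\,h_jt_j^2)^2}{3\,\mathrm E|t_j|}\ge\frac{(u_j^\top\Sigma v)^2}{3(u_j^\top\Sigma u_j)^{1/2}} .$$

Also $v^\top\Sigma v=\mathrm Ef^\top G^{-1}f$ and $\mathrm Ef^\top Bf\ge v^\top\Sigma B\Sigma v$. As $v$ is arbitrary, summing over $j$ gives

$$\Sigma^{-1}\ge B+\frac13\sum_j\frac{u_ju_j^\top}{(u_j^\top\Sigma u_j)^{1/2}} .$$

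Thus $\Sigma/36\le T_B(\Sigma/36)$, and Proposition 1 applies. ∎

### S.4. Proof of Theorem 1

The first bound is Proposition 3 with $k=1$. For the second, apply Bessel's inequality and Gaussian integration by parts to each coordinate of $X\bar\beta$:

$$\mathrm E\|X(\bar\beta-\mathrm E\bar\beta)\|^2\ge\operatorname{tr}(X\,\mathrm E\Sigma_y\,X^\top)^2\ge\operatorname{tr}(X\Gamma'X^\top)^2\ge\tfrac14\operatorname{tr}H^2 .\qquad∎$$

### S.5. Proof of Theorem 2

*Step 1: the mixing variables under pure noise.* Keep the notation of S.3, and let $\mu$ be the prior law of $w$. Its density relative to $\ell^{\otimes m}$ is proportional to $(\det G)^{1/2}$. This is log-supermodular, because

$$\partial_j\partial_l\log\det G=(u_j^\top Gu_l)^2\ge0 .$$

The use of (F3) for Gaussian mixtures follows Eskenazis, Nayar and Tkocz (2018).

Let $\mathrm E_0$ refer to drawing $y\sim N(0,I)$ and then $(\beta,w)$ from the posterior. This law is the Bayesian joint law of $(\beta,w,y)$ reweighted by the bounded, even, log-concave function $1/Z(y)$. Under the Bayesian law, $(\beta,y)$ is centered Gaussian given $w$, and $y$ has conditional covariance $I+K$, where $K=XGX^\top$. By (F2),

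$$\mathrm E_0(\beta\beta^\top\mid w)\le G,\qquad\mathrm E_0(yy^\top\mid w)\le I+K .\tag{6}$$

Under $\mathrm E_0$, the density of $w$ relative to $\mu$ is the $N(0,I+K)$-expectation of $1/Z$. By (F2), it is nondecreasing in $w$. Hence (F3) gives

$$\mathrm E_0\,\phi(w)\le\int\phi\,d\mu\qquad\text{for nonincreasing }\phi\ge0 .\tag{7}$$

*Step 2: the case $\beta^*=0$.* Let $\gamma_i$ be the eigenvalues of $X\Gamma X^\top$, so that those of $H$ are $\gamma_i/(1+\gamma_i)$. Let $P$ project onto the eigenvectors with $\gamma_i>1$, and put $n_0=\operatorname{rank}P$ and $Q=I-P$.

Since $X\bar\beta$ is odd and 1-Lipschitz, the Poincaré inequality gives $\mathrm E_0\|PX\bar\beta\|^2\le n_0$. As $X\Sigma_yX^\top\le I$, also $\mathrm E_0\|PX\beta\|^2\le2n_0$. By (6), (7) and Proposition 2,

$$\mathrm E_0\|X\beta\|^2\le2n_0+36\sum_{\gamma_i\le1}\gamma_i\le72\operatorname{tr}H .$$

For the mean, note that $X\bar\beta=\mathrm E_0\{K(I+K)^{-1}y\mid y\}$. Jensen's inequality and (6) give

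$$\mathrm E_0\|QX\bar\beta\|^2\le\mathrm E_0\operatorname{tr}Q\varphi(K)Q,\qquad\varphi(x)=\frac{x^2}{1+x}=x-1+\frac1{1+x}.$$

Let $K_Q$ be the compression of $K$ to the range of $Q$. By eigenvalue interlacing,

$$\operatorname{tr}Q(I+K)^{-1}Q\le\operatorname{tr}(I+K)^{-1}\le n_0+\operatorname{tr}(I+K_Q)^{-1}.$$

Consequently,

$$\operatorname{tr}Q\varphi(K)Q\le n_0+\operatorname{tr}\varphi(K_Q)\le n_0+\operatorname{tr}K_Q^2 .$$

The function $\operatorname{tr}K_Q^2$ is nonincreasing in $w$. Under the prior, it is half the conditional variance of $\|QX\beta\|^2$ given $w$. So (7), then (F5) applied to $\Sigma^{-1/2}\beta$, and Proposition 2 give

$$\mathrm E_0\operatorname{tr}K_Q^2\le\tfrac12\operatorname{var}_\pi\|QX\beta\|^2\le4\operatorname{tr}(QX\Sigma X^\top Q)^2\le C\sum_{\gamma_i\le1}\gamma_i^2 .$$

Since $n_0\le4\operatorname{tr}H^2$, we conclude that $\mathrm E_0\|X\bar\beta\|^2\le C\operatorname{tr}H^2$.

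*Step 3: adding a signal.* Suppose that $\nu$ and $\nu'\propto e^{-U}\nu$ both satisfy the hypothesis of (F4), and that $U$ is $M$-Lipschitz for $\|\cdot\|_A$. Applying (F4) in both directions gives $W^2\le\nu(U)-\nu'(U)\le MW$. Hence

$$W(\nu,\nu')\le M .\tag{8}$$

In particular, $W(\Pi_y,\Pi_{y'})\le\|y-y'\|$.

Fix $\theta$. Let $\nu=\Pi_\varepsilon$, and let $\nu'$ be the law of $\beta-\theta$ under $\Pi_{X\theta+\varepsilon}$. Then $\nu'\propto e^{-U}\nu$ with $U(x)=\Omega(x+\theta)-\Omega(x)$. By (8),

$$W(\nu,\nu')\le(\theta^\top B\theta)^{1/2}+2\kappa(\theta).\tag{9}$$

For a second bound, observe that

$$\mathrm{KL}(\nu\|\nu')=\nu(U)+\Phi(X\theta+\varepsilon)-\Phi(\varepsilon).$$

The function $z\mapsto\mathrm E\Phi(z+\varepsilon)$ is even and concave, hence maximal at zero. Thus $\mathrm E\,\mathrm{KL}(\nu\|\nu')\le\mathrm E\,\nu(U)$.

The averaged law $\mathrm E\nu$ is symmetric. Under it, $\xi=u_j^\top x$ has density at most $1/a_j'$, by Proposition 3 and (F1). Therefore

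$$\mathrm E|\xi+t|-\mathrm E|\xi|=\mathrm E(|t|-|\xi|)_+\le\min\{|t|,t^2/a_j'\}.$$

The right-hand side is at most $2\min\{|t|,t^2/a_j\}$ if $\tau_j\ge\frac12$. It is always at most $\min\{|t|,t^2/a_j\}+a_j$. Summing over $j$ and using (5) and (F4),

$$\mathrm E\,W(\nu,\nu')^2\le\theta^\top B\theta+4J(\theta)+8\operatorname{tr}H^2 .\tag{10}$$

Now $W(\Pi_{X\beta^*+\varepsilon},\Pi_{X\theta+\varepsilon})\le\|X(\theta-\beta^*)\|$. Combine this with (9) and (10), and optimize over $\theta$. The expected squared distance between $\Pi_\varepsilon$ and the posterior law of $\beta-\beta^*$ is then at most $C\{b(\beta^*)+\operatorname{tr}H^2\}$.

Since $\|Xx\|\le\|x\|_A$, this distance bounds the change both in the mean of $Xx$ and in its root mean square. Step 2 completes the proof. ∎

### S.6. Proof of Theorem 3

*Step 1: solving (2).* The eigenvalues of $\Lambda$ are of order $|k|^2/N^2$, for $k\in\{0,\dots,N-1\}^d$. Summation shows that, for $1\le h\le N$,

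$$\frac1p\operatorname{tr}(I+h^2\Lambda)^{-1}\asymp\begin{cases}h^{-1},&d=1,\\h^{-2}\log(2h),&d=2,\\h^{-2},&d=3,\end{cases}\qquad\frac1p\operatorname{tr}(I+h^2\Lambda)^{-2}\asymp h^{-d}.$$

The diagonal entries of $(I+h^2\Lambda)^{-1}$ agree up to a factor $2^d$. Indeed, by reflection, the diagonal of the heat kernel of a path lies between one and two times that of the $2N$-cycle. One then takes products and integrates over time.

Let $\omega=\delta^{1/3},\ (\delta L)^{1/2},\ \delta^{1/2}$ for $d=1,2,3$, respectively. Consider the tuning

$$\lambda_1^2=r,\qquad\lambda_2=r/\delta .\tag{11}$$

Put $S=(rI/\omega+\lambda_2\Lambda)^{-1}$ and $h^2=\omega/\delta\in[1,N^2]$. The formulas above give $S_{jj}\asymp\omega^2/r$, so $\lambda_1S_{jj}^{-1/2}\asymp r/\omega$. Hence $T_B(S)\asymp S$. By Proposition 1, $\Gamma\asymp S$, and so

$$H\asymp\{(1+r/\omega)I+\lambda_2\Lambda\}^{-1}.$$

Write $\alpha=\rho(\delta/\omega)^{d/2}/\omega\le\rho$. Then

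$$\operatorname{tr}H\asymp\frac{p\omega^2}r\quad(r\ge\omega),\qquad\operatorname{tr}H^2\asymp\begin{cases}s\alpha\omega(\omega/r)^2,&r\ge\omega,\\s\alpha\omega(\omega/r)^{d/2},&\delta\le r\le\omega.\end{cases}$$

Thus $\operatorname{tr}H\asymp sr$ at $r=\omega\sqrt\rho=r_{\rm post}$, and $\operatorname{tr}H^2\asymp sr$ at

$$r=\omega\min\{\alpha^{1/3},\alpha^{2/(d+2)}\}=r_{\rm mean}.$$

By (3), $b(\beta^*)\le2sr$ on $\mathcal B$. Theorem 2 gives both upper bounds.

*Step 2: a signal that restricts the tuning.* Let $r$ be $r_{\rm mean}$ or $r_{\rm post}$. Then $\delta^{d/(d+2)}\le r\le r_{\rm post}$, which implies $sr\ge\sqrt{C_0}$.

Call $\prod_i\sin^2(\pi x_i/h)$ on $\{0,\dots,h\}^d$, extended by zero, a bump of width $h$. Take

$$h_1=\lfloor s^{1/d}/2\rfloor-1,\qquad h_2=\lceil2\sqrt{r/\delta}\rceil .$$

For large $C_0$ we have $h_2\le h_1$. Choose two disjoint cubes in the grid, each with $h_1+1$ points per side. Let $f_1$ be one bump of width $h_1$ in the first cube. Let $f_2$ be a sum of order $s/h_2^d$ bumps of width $h_2$, placed in disjoint subcubes of the second. Scale $f_i$ by $c\,h_i\sqrt\delta$.

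For small $c$, the vector $\beta^*=f_1+f_2$ belongs to $\mathcal B$. Moreover, $f_1^\top\Lambda f_2=0$ and

$$\|f_i\|\asymp h_i\sqrt{s\delta},\qquad\|f_i\|_1\asymp\sqrt s\,\|f_i\|,\qquad f_i^\top\Lambda f_i\asymp\frac{\|f_i\|^2}{h_i^2},\qquad\|\Lambda f_i\|\le\frac{C\|f_i\|}{h_i^2}.$$

The event $\mathcal E=\{|\varepsilon^\top f_i|\le2\|f_i\|,\ i=1,2\}$ has probability at least $0.9$. We claim that there is a universal $\eta>0$ such that, on $\mathcal E$ and for all $\lambda_1,\lambda_2$,

$$\|\bar\beta-\beta^*\|\le\eta\sqrt{sr}\quad\Longrightarrow\quad\lambda_1^2\le r\ \text{ and }\ \lambda_2\le r/\delta .\tag{12}$$

Put $x=\bar\beta-\beta^*$ and $z=\int\operatorname{sign}(\beta)\,d\Pi_y$. The gradient of the posterior potential has mean zero, so

$$\lambda_1z+\lambda_2\Lambda\beta^*=\varepsilon-x-\lambda_2\Lambda x .$$

Take the inner product with $f_i/\|f_i\|$. Since $\|f_i\|\ge c\sqrt{sr}$, the last term can be absorbed on the left when $\eta$ is small. For $C_0$ large in terms of $\eta$, we obtain

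$$\lambda_1\frac{z^\top f_i}{\|f_i\|}+c\lambda_2\frac{\|f_i\|}{h_i^2}\le2\eta\sqrt{sr}.\tag{13}$$

On the support of $f_1$ we have $f_{1j}\operatorname{sign}(\beta_j)\ge f_{1j}-2|\beta_j-\beta_j^*|$. All posterior variances are at most one. Hence

$$z^\top f_1\ge\|f_1\|_1-2\sqrt s\,\|x\|-2s\ge\tfrac12\|f_1\|_1,$$

because $\|f_1\|_1\ge cs\sqrt{C_0\max(1,r)}$.

Now (13) with $i=1$ gives $\lambda_1\le C\eta\sqrt r$. Since $|z^\top f_2|\le\sqrt s\,\|f_2\|$, (13) with $i=2$ then gives $\lambda_2\le C\eta r/\delta$. This proves (12).

*Step 3: the lower bounds.* If the conclusion of (12) holds, then $H$ is at least its value at the tuning (11), by S.1. Theorem 1 and Step 1 then apply. For $r=r_{\rm post}$, they bound the posterior spread below by $csr$ for every $y$. For $r=r_{\rm mean}$, they bound the variance of $\bar\beta$ below by $csr$.

If the conclusion of (12) fails, then $\|\bar\beta-\beta^*\|^2>\eta^2sr$ on $\mathcal E$. The two cases together prove all the lower bounds. ∎

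### S.7. Proof of Proposition 4

Use (11) with $r=r_{\rm mode}=(\rho\delta^2)^{d/(2d+4)}$, and note that $sr\ge1$. Let $\hat\beta_0$ be the mode for the data $\varepsilon$. The vectors $\hat\beta_0$ and $\hat\beta-\beta^*$ minimize strongly convex functions that differ by $U(x)=\Omega(x+\beta^*)-\Omega(x)$. As in (9), their distance is at most $3\sqrt{sr}$. It remains to bound $\hat\beta_0$.

Suppose $\varepsilon=A\psi+\xi$ with $\|\xi\|_\infty\le\lambda_1/2$. Then $x=\hat\beta_0-\psi$ satisfies $Ax+\lambda_1z=\xi$, where $z\in\partial\|\hat\beta_0\|_1$. Multiply by the vector $(x_j|x_j|)_j$. The term containing $A$ is nonnegative, because $t\mapsto t|t|$ is increasing. Also $z_jx_j|x_j|\ge x_j^2-2\psi_j^2$. Hence $\|x\|^2-2\|\psi\|^2\le\frac12\|x\|^2$, which gives

$$\|\hat\beta_0\|\le3\|\psi\| .$$

To construct $\xi$, put $\theta_k=4^{-k}r^{2/d}$, and let $k_*\ge0$ be the last index with $\theta_k\ge N^{-2}$. Let $P_k$ project onto the eigenvectors of $\Lambda$ with eigenvalues at most $\theta_k$. The eigenvectors are products of cosines, with entries $O(p^{-1/2})$. Therefore $(P_k)_{jj}\le Cr2^{-kd}$ for $k\le k_*$.

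Starting from $\zeta_{-1}=\varepsilon$, obtain $\zeta_k$ by soft thresholding $P_k\zeta_{k-1}$ at the level $\lambda_1/\{4(k+1)^2\}$. Then $\xi=\sum_{k=0}^{k_*}(P_k\zeta_{k-1}-\zeta_k)$ satisfies $\|\xi\|_\infty\le\lambda_1/2$, and

$$\psi=\sum_{k=0}^{k_*}A^{-1}(I-P_k)\zeta_{k-1}+A^{-1}\zeta_{k_*}.$$

Each $\zeta_k$ is an odd 1-Lipschitz function of $\varepsilon$. Gaussian concentration for the coordinates of $P_k\zeta_{k-1}$ gives

$$\mathrm E\|\zeta_k\|^2\le Cpr\exp\{-c2^{kd}/(k+1)^4\},\qquad\mathrm E\|\zeta_{k_*}\|^2\le\operatorname{tr}P_{k_*}\le C .$$

For $d\le3$, summing over the eigenvalues above $\theta_0$ gives

$$\mathrm E\|A^{-1}(I-P_0)\varepsilon\|^2\le Cpr(\lambda_2\theta_0)^{-2}.$$

For the other terms, use the operator norm bound $\|A^{-1}(I-P_k)\|\le4^k/(\lambda_2\theta_0)$. Minkowski's inequality yields

$$\mathrm E\|\psi\|^2\le C\{1+pr(\lambda_2\theta_0)^{-2}\}=C(1+sr).\qquad∎$$
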